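\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\half}{\tfrac12}
\newcommand{\bra}[2]{\langle#1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\av}{av}

\title{$m$th roots of the identity operator and superreflexivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let $R$ be a linear isometry of a real Banach space $X$ with $R^m=I$. When $X$ is a Hilbert space, Simons showed that the points $z$ of a closed convex set $C$ that are nearest in $C$ to $Rz$ all have the same displacement $Rz-z$. We prove that if this holds in $X$, even just for line segments $C$, then the range of $R^2-I$ is superreflexive. More precisely, the part of $X$ on which $R$ is a rotation through $\theta\in(0,\pi)$ has an equivalent norm with moduli of convexity and smoothness of power types $2/(1-\sin\frac\theta2)$ and $2/(1+\sin\frac\theta2)$. Both exponents are best possible. For $m\ge3$, $1<p<\infty$ and $L_p$ infinite dimensional, the cyclic shift on $(L_p)^m$ satisfies Simons's theorem for some equivalent shift-invariant norm if, and only if, $|1-2/p|\le\sin(\pi/m)$.
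\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space, $m\ge2$, and $R$ be a linear isometry of $X$ with $R^m=I$. Put $S:=R-I$. For a nonempty closed convex set $C\subset X$, let
\[
Z(C):=\{z\in C\colon\ \|z-Rz\|\le\|c-Rz\|\text{ for all }c\in C\}.
\]
When the metric projection $P_C$ exists, this is the fixed point set of $P_CR$. We say that $R$ has the \emph{gap property} if, for every such $C$, there exists $d\in X$ with
\begin{equation}\label{gap}
Z(C)=C\cap S^{-1}d.
\end{equation}
We say that $R$ has the \emph{segment property} if $S$ is constant on $Z(C)$ whenever $C$ is a closed line segment. The gap property implies the segment property.

Simons proved in \cite[Theorem 7]{Simons} that the gap property always holds in a Hilbert space. The case of the cyclic shift gives the \emph{geometry conjecture} of \cite{BBL} on cycles of projections, first established in \cite{ABRW}. Simons's results were extended to convex functions in \cite{BW} and to multifunctions in \cite{Touch}, in both cases within Hilbert space. However, the algebra in \cite{Simons} needs no inner product, and neither does the statement \eqref{gap}. In this paper, we find sharp limits on how far from a Hilbert space $X$ can be.

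For $0<\theta<\pi$, let
\[
E_\theta:=\ker(R^2-2\cos\theta\,R+I),\qquad
p_\theta:=\frac2{1+\sin\frac\theta2},\qquad q_\theta:=\frac2{1-\sin\frac\theta2}.
\]
Thus $p_\theta\le p\le q_\theta$ exactly when $|1-2/p|\le\sin\frac\theta2$. Section~\ref{ALG} gives $E_\theta$ a complex structure and an equivalent norm, obtained by averaging over the circle.

Section~\ref{BAN} contains our main result, Theorem~\ref{Main}. \emph{If $R$ has the segment property, then this norm has modulus of convexity of power type $q_\theta$ and modulus of smoothness of power type $p_\theta$. Consequently, $(R^2-I)(X)$ is superreflexive.} We assume no smoothness, strict convexity or reflexivity. The segment property is a pure uniqueness statement, and the main step, Lemma~\ref{AvLem}, turns it into a differential inequality for the averaged norm. By contrast, $\ker(R^2-I)$ can be isomorphic to any separable Banach space. (See Remark~\ref{Inv}.)

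In Section~\ref{LP}, we show that neither exponent can be improved. Theorem~\ref{LpThm} extends Simons's theorem to roots of the identity that act pointwise on a Hilbert-valued $L_p$ space, for an exactly determined range of $p$, endpoints included.

In Section~\ref{CYC}, we return to the cyclic shift. Theorem~\ref{Shift} shows that, for $m\ge3$ and infinite dimensional $L_p$, it can be given the gap property on $(L_p)^m$ by an equivalent invariant norm exactly when $|1-2/p|\le\sin(\pi/m)$. For $m=3$, this range is
\[
8-4\sqrt3\le p\le8+4\sqrt3.
\]
Theorem~\ref{Geo} is an elementary complement about ordinary cycles of $m\ge3$ projections in smooth, strictly convex spaces: Simons's description of them is valid only in Hilbert spaces and in planes.

Two of our ingredients have close antecedents. The angle $\arccos|1-2/p|$ is the optimal angle of analyticity of symmetric contraction semigroups on $L_p$; see Liskevich and Perelmuter \cite{LPe}, and Carbonaro and Dragi\v cevi\'c \cite{CD}. The pointwise inequality in Section~\ref{LP} is a version of the one behind that fact, and mixed-norm versions appear in \cite[Lemma 2.4]{He} and \cite[Lemma 4.1]{vN}. These are estimates for the duality maps of particular spaces, whereas Theorem~\ref{Main} is a converse valid in all Banach spaces. The exponents in Lemma~\ref{Plane} are the familiar growth exponents of convex functions with quasiconformal gradient; see \cite{KM,GM}.

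Scalars are real unless we say otherwise. A norm has \emph{convexity of power type $q$} if its modulus of convexity is at least a positive multiple of $\varepsilon^q$. It has \emph{smoothness of power type $p$} if its modulus of smoothness is at most a multiple of $t^p$. A space is \emph{superreflexive} if it has an equivalent uniformly convex norm. We write $\av$ for the mean over $s\in[0,2\pi]$.

\section{The averaged norm}\label{ALG}

As in \cite{Simons}, let $A:=\frac1m\sum_{l=1}^mR^l$ and $Y:=\ker A$. By \cite[Lemma 1 and Remark 2]{Simons}, $A$ is a projection onto $\ker S$, and $S$ maps $Y$ bijectively onto $Y$.

Let $\Theta:=\{2\pi l/m\colon\ l\in\mathbb Z,\ 1\le l<m/2\}$. If $\theta\in(0,\pi)\setminus\Theta$ then $E_\theta=\{0\}$. The factorization of $t^m-1$ over $\RR$ gives
\begin{equation}\label{dec}
X=\ker(R^2-I)\oplus(R^2-I)(X),\qquad (R^2-I)(X)=\textstyle\bigoplus_{\theta\in\Theta}E_\theta.
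\end{equation}
The associated projections are polynomials in $R$, and so are bounded.

Fix $\theta\in\Theta$ and put $\varphi:=(\pi-\theta)/2$. The operator $i:=(\cos\theta\,I-R)/\sin\theta$ satisfies $i^2=-I$ on $E_\theta$, and so makes $E_\theta$ a complex vector space. On this space,
\begin{equation}\label{rot}
R=e^{-i\theta},\qquad I-R=2\cos\varphi\;e^{i\varphi},\qquad\cos\varphi=\sin\tfrac\theta2.
\end{equation}
The given norm need not be invariant under all the operators $e^{is}$, so we define
\[
\tn x:=\big(\av\|e^{is}x\|^2\big)^{1/2}\qquad(x\in E_\theta).
\]

\begin{lemma}\label{Equiv}
$\tn\cdot$ is a complex norm on $E_\theta$, and $\half\|x\|\le\tn x\le2\|x\|$.
\end{lemma}
\begin{proof}
The powers of $e^{-i\theta}$ act as isometries. They are the vertices of a regular polygon with at least three sides, whose convex hull contains the disc of radius $\half$. Thus $\|e^{is}x\|\le2\|x\|$ for all $s$ and $x$, and hence also $\|x\|\le2\|e^{is}x\|$. The rest is clear.
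\end{proof}

\section{Results for Banach spaces}\label{BAN}

In the next two lemmas, $R$ has the segment property and $W\ne\{0\}$ is a finite dimensional complex subspace of $E_\theta$. Let $J$ be the subdifferential of $\half\|\cdot\|^2$ on $W$. So $Ja$ consists of the real linear functionals $f$ on $W$ with $\|f\|=\|a\|$ and $f(a)=\|a\|^2$.

\begin{lemma}\label{Sign}
Let $a,V\in W$, $\delta>0$, $f\in Ja$ and $g\in J(a+\delta e^{i\varphi}V)$. Then $\sgn f(V)\le\sgn g(V)$.
\end{lemma}
\begin{proof}
If not, then $V\ne0$ and $f(V)\ge0\ge g(V)$. By \eqref{rot}, there exists $z\in W$ with $z-Rz=a$, and then $w:=z+\delta V/(2\cos\varphi)$ satisfies $w-Rw=a+\delta e^{i\varphi}V$. Let $C:=[z,w]$. For all $c\in C$,
\[
\|a\|\,\|c-Rz\|\ge f(c-Rz)=\|a\|^2+f(c-z)\ge\|a\|^2,
\]
and so $z\in Z(C)$. In the same way, $g(c-w)\ge0$ gives $w\in Z(C)$. Since $Sz\ne Sw$, this contradicts the segment property.
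\end{proof}

For a twice differentiable norm, Lemma~\ref{Sign} constrains the Hessian at $a$ only in the directions tangent to the sphere at $a$. The next lemma shows that averaging over the circle removes this restriction.

\begin{lemma}\label{AvLem}
Let $F:=\half\tn\cdot^2$ and $v\in W$. Then $\partial_v\partial_{e^{i\varphi}v}F\ge0$ in the sense of distributions on $W$.
\end{lemma}
\begin{proof}
Let $j$ be a Borel selection of $J$, for instance the element of least Euclidean norm. The convex function $\half\|\cdot\|^2$ is differentiable almost everywhere. At each point of differentiability, $j$ gives its derivative and is continuous. Call $x\ne0$ \emph{good} if $e^{is}x$ is such a point for almost all $s$. By Fubini's theorem, almost all $x$ are good. Write
\[
\|x\|_s:=\|e^{is}x\|,\qquad[x,y]_s:=j(e^{is}x)(e^{is}y),\qquad\Gamma(x):=\av[x,v]_s.
\]
If $x$ is good then $\Gamma(x)=\partial_vF(x)$. Furthermore, $[x,ix]_s$ is then almost everywhere the derivative of the periodic Lipschitz function $s\mapsto\half\|x\|_s^2$. Thus it has mean zero, and
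\begin{equation}\label{mean}
\av[x,e^{i\varphi}x]_s=\cos\varphi\,\av\|x\|_s^2.
\end{equation}

Fix a compact set $U\subset W\setminus\{0\}$, and choose $N$ with $\|v\|_s/\|x\|_s\le N-1$ for all $x\in U$ and all $s$. For $x\in U$, $|\tau|\le N$ and small $\delta>0$, let
\[
b:=e^{i\varphi}v,\qquad y:=x+\delta b,\qquad\lambda:=1-\delta\tau e^{i\varphi},\qquad V:=\lambda v-\tau x.
\]
These choices give the exact identity $x+\delta e^{i\varphi}V=\lambda y$. Let $\eta:=\arg\lambda$. Then $|\lambda|\,j(e^{i(s+\eta)}y)\in J(e^{is}\lambda y)$, and so Lemma~\ref{Sign}, applied to $e^{is}x$ and $e^{is}V$, gives
\[
\sgn[x,V]_s\le\sgn[y,V/\lambda]_{s+\eta}.
\]
We multiply this by $\|\lambda y\|_s^2=|\lambda|^2\|y\|_{s+\eta}^2$ and take the mean over $s$, which removes the shift by $\eta$. Integrating with respect to $\tau$, we obtain
\begin{equation}\label{LL}
\av L_s\le\av\tilde L_s,
\end{equation}
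where
\begin{align*}
L_s&:=\half\int_{-N}^N\|\lambda y\|_s^2\,\sgn[x,V]_s\,d\tau,\\
\tilde L_s&:=\half\int_{-N}^N|\lambda|^2\|y\|_s^2\,\sgn[y,v-\tau x/\lambda]_s\,d\tau.
\end{align*}

We now expand both sides in $\delta$. All $O$ terms will be uniform in $x\in U$, $s$ and $\tau$. The symbol $o(\delta)$ will denote a term which is $O(\delta)$ in this sense and which, divided by $\delta$, tends to $0$ uniformly in $\tau$ whenever $x,s$ are fixed and $e^{is}x$ is a point of differentiability. We use the formula
\begin{equation}\label{int}
\half\int_{-N}^N(\alpha_0+\alpha_1\tau)\sgn(\rho-\tau)\,d\tau=\alpha_0\rho+\half\alpha_1(\rho^2-N^2)\qquad(|\rho|<N).
\end{equation}
Let
\[
n:=\|x\|_s^2,\qquad t:=[x,v]_s/n,\qquad\beta:=[x,b]_s,\qquad\gamma:=[x,e^{i\varphi}x]_s,
\]
and let $h:=b-\tau e^{i\varphi}x$. Then $|t|\le N-1$, $[x,h]_s=\beta-\tau\gamma$, and
\[
\lambda y=x+\delta h+O(\delta^2),\qquad x/\lambda=y-\delta h+O(\delta^2).
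\]

First, $[x,V]_s=nt-\tau(n+\delta\beta)$. This has the sign of $\rho-\tau$, where $\rho=t-\delta t\beta/n+O(\delta^2)$. Also, $\|\lambda y\|_s^2=n+2\delta(\beta-\tau\gamma)+o(\delta)$. From \eqref{int},
\begin{equation}\label{L1}
L_s=[x,v]_s+\delta\big(t\beta-t^2\gamma+N^2\gamma\big)+o(\delta).
\end{equation}

Second,
\[
[y,v-\tau x/\lambda]_s=[y,v]_s-\tau\|y\|_s^2+\delta\tau[y,h]_s+O(\delta^2).
\]
The left-hand side is a smooth function of $\tau$ with derivative $-\|y\|_s^2+O(\delta)<0$. For small $\delta$, it is positive at $-N$ and negative at $N$. So it has the sign of $\tilde\rho-\tau$ for some $\tilde\rho\in(-N,N)$. If $e^{is}x$ is a point of differentiability then $j(e^{is}y)\to j(e^{is}x)$, and so $\tilde\rho\to t$. Thus
\[
\|y\|_s^2\,\tilde\rho=[y,v]_s+\delta t(\beta-t\gamma)+o(\delta).
\]
Since $|\lambda|^2=1-2\delta\tau\cos\varphi+O(\delta^2)$, \eqref{int} gives
\begin{equation}\label{L2}
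\tilde L_s=[y,v]_s+\delta\big(t\beta-t^2\gamma+(N^2-t^2)\,n\cos\varphi\big)+o(\delta).
\end{equation}

Let $x\in U$ be good, and substitute \eqref{L1} and \eqref{L2} in \eqref{LL}. The terms $t\beta-t^2\gamma$ cancel and, by \eqref{mean}, so do the terms containing $N^2$. What remains is
\[
\frac{\Gamma(x+\delta b)-\Gamma(x)}\delta\ge\cos\varphi\,\av(nt^2)+\av\frac{o(\delta)}\delta.
\]
So these difference quotients are uniformly bounded below on the good points of $U$. By bounded convergence, their lower limit at each such point is nonnegative. Fatou's lemma now gives $-\int\Gamma\,\partial_b\chi\ge0$ for every test function $\chi\ge0$ supported in $W\setminus\{0\}$. Since $\Gamma$ is bounded near $0$ and $\dim_\RR W\ge2$, cutting off near $0$ extends this to all test functions $\chi\ge0$.
\end{proof}

The next lemma concerns functions on the plane. Let $\kappa:=\exp(-\frac\pi2\cot\varphi)$.

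\begin{lemma}\label{Plane}
Let $\Delta\colon\CC\to\RR$ be smooth and even, with $\Delta(0)=0$. Suppose that $\partial_\xi\partial_{e^{i\varphi}\xi}\Delta\ge0$ for all $\xi\in\CC$. Let $M(r):=\av\Delta(re^{is})$. Then:

\noindent{\rm(a)} $\Delta(\zeta')\le\Delta(\zeta)$ whenever $|\zeta'|\le\kappa|\zeta|$.

\noindent{\rm(b)} On $(0,\infty)$, $r^{-p_\theta}M(r)$ is nondecreasing and $r^{-q_\theta}M(r)$ is nonincreasing.
\end{lemma}
\begin{proof}
Let $\nu_1\ge\nu_2$ be the eigenvalues of the Hessian $\Delta''$ at a point. If the unit vector $\xi$ makes the angle $\sigma$ with the first eigenvector, then
\[
\Delta''(\xi,e^{i\varphi}\xi)=\half(\nu_1+\nu_2)\cos\varphi+\half(\nu_1-\nu_2)\cos(2\sigma+\varphi).
\]
Thus $\nu_1-\nu_2\le(\nu_1+\nu_2)\cos\varphi$, from which
\begin{equation}\label{ecc}
0\le\nu_2\le\nu_1\le(q_\theta-1)\nu_2.
\end{equation}

(a) Since $\Delta''$ is symmetric, $\Delta''(\xi,e^{-i\varphi}\xi)\ge0$ as well. Since $\Delta'(0)=0$,
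\[
\Delta'(\zeta)(e^{\pm i\varphi}\zeta)=\int_0^1\Delta''(t\zeta)(\zeta,e^{\pm i\varphi}\zeta)\,dt\ge0.
\]
So $\Delta$ is nondecreasing along the spirals $t\mapsto\exp(te^{\pm i\varphi})\zeta'$. By convexity, it is also nondecreasing along rays from $0$. One of the two spirals from $\zeta'$ reaches the line $\RR\zeta$ after turning through at most $\pi/2$, at a point of modulus at most $|\zeta'|/\kappa\le|\zeta|$. Since $\Delta$ is even, (a) follows.

(b) The function $s\mapsto\Delta(re^{is})$ is periodic, so its second derivative has mean zero. Hence
\[
M'(r)/r=\av\Delta''(re^{is})(ie^{is},ie^{is}),\quad\text{while}\quad M''(r)=\av\Delta''(re^{is})(e^{is},e^{is}).
\]
From \eqref{ecc} and the identity $(p_\theta-1)(q_\theta-1)=1$, we have $p_\theta M'\le(rM')'\le q_\theta M'$. Integrating from $0$ gives $p_\theta M\le rM'\le q_\theta M$, which is (b).
\end{proof}

\begin{theorem}\label{Main}
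Suppose that $R$ has the segment property, and let $\theta\in\Theta$. Then, for all $x,u\in E_\theta$ with $\tn x\le1$ and $\tn u\le1$,
\begin{equation}\label{main}
3\Big(\frac{\kappa\tn u}2\Big)^{q_\theta}\le\frac{\tn{x+u}^2+\tn{x-u}^2}2-\tn x^2\le3\Big(\frac{\tn u}\kappa\Big)^{p_\theta}.
\end{equation}
In particular, $\tn\cdot$ has convexity of power type $q_\theta$ and smoothness of power type $p_\theta$. The space $(R^2-I)(X)$ is superreflexive.
\end{theorem}
\begin{proof}
For $x,w\in E_\theta$ with $w\ne0$, let
\begin{equation}\label{Delta}
\Delta(\zeta):=\half\big(\tn{x+\zeta w}^2+\tn{x-\zeta w}^2\big)-\tn x^2.
\end{equation}
Let $W$ be the complex span of $x$ and $w$. If, in \eqref{Delta}, we replace $\tn\cdot^2$ by its convolution with a nonnegative mollifier on $W$, then Lemma~\ref{AvLem} shows that Lemma~\ref{Plane} applies. Conclusions (a) and (b) are preserved by locally uniform limits, so they hold for $\Delta$ itself.

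Now suppose that $\tn x\le1=\tn w$. By the triangle inequality, $\Delta\le3$ on the unit disc, and so $M(1)\le3$. By convexity,
\[
M(2)=\av\tn{e^{-is}x+2w}^2-\tn x^2\ge4-1=3.
\]
Let $0<r\le1$. From (a) and (b),
\[
\Delta(r)\ge M(\kappa r)\ge3(\kappa r/2)^{q_\theta}.
\]
If $r\le\kappa$ then, similarly, $\Delta(r)\le M(r/\kappa)\le3(r/\kappa)^{p_\theta}$. If $r>\kappa$, the same upper bound follows from $\Delta(r)\le3$. This proves \eqref{main}, with $u=rw$.

Taking $x\pm u$ to be unit vectors at distance $\varepsilon$, we see that the modulus of convexity is at least $\frac32(\kappa\varepsilon/4)^{q_\theta}$. Taking $\tn x=1$, we see that the modulus of smoothness at $t\le1$ is at most $\frac32(t/\kappa)^{p_\theta}$. Finally, by \eqref{dec} and Lemma~\ref{Equiv}, $(R^2-I)(X)$ is isomorphic to a finite $\ell_2$-sum of uniformly convex spaces.
\end{proof}

If $X$ is a complex Banach space and $R=e^{2\pi i/m}I$ with $m\ge3$, then $E_{2\pi/m}=X$ and $\tn\cdot=\|\cdot\|$. In this case, \eqref{main} holds for the given norm.

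\begin{corollary}
Let $X$ be a complex Banach space. Then $e^{2\pi i/m}I$ has the segment property for infinitely many $m$ if, and only if, $X$ is a Hilbert space.
\end{corollary}
\begin{proof}
``If'' is \cite[Theorem 7]{Simons}. Conversely, the function \eqref{Delta} satisfies (a) and (b) with $\kappa$ arbitrarily close to $1$, and $p_\theta,q_\theta$ arbitrarily close to $2$. So $\Delta(\zeta)$ depends only on $|\zeta|$, and $\Delta(r)/r^2$ is constant. Letting $r\to\infty$ gives $\Delta(1)=\|w\|^2$, which is the parallelogram law.
\end{proof}

\begin{remark}\label{Inv}
There is no such restriction on $\ker(R^2-I)$. Indeed, \emph{if $X$ is smooth and strictly convex and $R^2=I$, then $R$ has the gap property.} To see this, let $J$ be the duality map of $X$, $z\in C$ and $f:=J(Sz)$. Since $RSz=-Sz$, smoothness gives $f\circ R=-f$, and so $f\circ S=-2f$. Now $z\in Z(C)$ exactly when $f(c-z)\le0$ for all $c\in C$. This says that $f(Sc-Sz)\ge0$ for all $c\in C$, that is, $Sz$ has least norm in $S(C)$. There is at most one such element of $S(C)$, and we call it $d$. If there is none, we take $d=0$. Every separable Banach space has an equivalent smooth, strictly convex norm \cite{Day}, and $R=-I$ is an isometry for it.
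\end{remark}

\section{Results for $L_p$ spaces}\label{LP}

Let $(H,|\cdot|)$ be a Hilbert space, and $R_0\ne I$ be a linear isometry of $H$ with $R_0^m=I$. Let $\theta_0\in(0,\pi]$ be the least positive number such that $e^{i\theta_0}$ is an eigenvalue of the complexification of $R_0$, and put $k:=\sin\frac{\theta_0}2$. Let $1<p<\infty$, and let $\mu$ be a $\sigma$-finite measure with $\dim L_p(\mu)\ge2$. In this section, $X:=L_p(\mu;H)$ and $R$ is the pointwise action of $R_0$.

Let $S_0:=R_0-I$ and $Y_0:=(\ker S_0)^\perp$. The subspaces $\ker(R_0\mp I)$, and the subspaces $E_\theta$ for $R_0$, are eigenspaces of the self-adjoint operator $S_0^*S_0=2I-R_0-R_0^{-1}$. The eigenvalues are $0$, $4$ and $4\sin^2\frac\theta2$. So $Y_0=S_0(H)$, $Y=L_p(\mu;Y_0)$, and
\begin{equation}\label{S0}
|S_0u|\ge2k|u|\quad\text{and}\quad\bra{-S_0u}u=\half|S_0u|^2\qquad(u\in Y_0).
\end{equation}
The equality is that of \cite[Theorem 3(b)]{Simons}. Let $J_pa:=|a|^{p-2}a$, with $J_p0:=0$.

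\begin{lemma}\label{Point}
Suppose that $|1-2/p|\le k$. Let $a\in H$, $u\in Y_0\setminus\{0\}$ and $h:=-S_0u$. Then $\bra{J_p(a+h)-J_pa}u>0$.
\end{lemma}
\begin{proof}
Let $a_t:=a+th$ and, when $a_t\ne0$, let $e_t:=a_t/|a_t|$. The function $t\mapsto\bra{J_pa_t}u$ is absolutely continuous, with derivative $|a_t|^{p-2}\psi(t)$, where
\[
\psi(t):=\bra hu+(p-2)\bra{e_t}h\bra{e_t}u=\tfrac p2\bra hu+\tfrac{p-2}2\big\langle2\bra{e_t}he_t-h,\,u\big\rangle.
\]
The vector $2\bra{e_t}he_t-h$ has norm $|h|$. So, from \eqref{S0},
\[
\psi(t)\ge\tfrac14|h|^2\big(p-|p-2|/k\big)\ge0.
\]
Furthermore, $|a_t|^2\psi(t)$ is a quadratic polynomial in $t$ with leading coefficient $\half(p-1)|h|^4>0$. Thus $\psi$ has at most two zeros, and the result follows.
\end{proof}

We use the following theorem of Browder \cite{Browder}. Let $K$ be a closed convex subset of a reflexive space $Y$, and $y_0\in K$. Let $T\colon Y\to Y^*$ be continuous and monotone, with $\bra{Ty}{y-y_0}/\|y\|\to\infty$ as $\|y\|\to\infty$. Then there exists $e\in K$ such that
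\begin{equation}\label{VI}
\bra{Te}{y-e}\ge0\quad\text{for all }y\in K.
\end{equation}

\begin{theorem}\label{LpThm}
For $X$ and $R$ as above, the following conditions are equivalent:

\noindent{\rm(i)} $|1-2/p|\le k$.

\noindent{\rm(ii)} $R$ has the gap property.

\noindent{\rm(iii)} $R$ has the segment property.
\end{theorem}
\begin{proof}
((i)$\Rightarrow$(ii)) Define $T\colon Y\to Y^*$ by $\bra{Ty}{y'}:=\int\bra{J_p(-Sy)}{y'}\,d\mu$. Then $T$ is continuous and, by Lemma~\ref{Point}, strictly monotone. From \eqref{S0}, $\|Sy\|\ge2k\|y\|$ and
\[
\bra{Ty}{y-y_0}\ge\half\|Sy\|^p-\|Sy\|^{p-1}\|y_0\|.
\]
So \eqref{VI} has a unique solution $e$ when $K$ is the closure of $(I-A)(C)$. Let $d:=Se$.

Let $z\in C$ and $y:=(I-A)z$, so that $Sy=Sz$. Differentiating the convex function $c\mapsto\|c-Rz\|^p$, we see that $z\in Z(C)$ exactly when
\[
\int\bra{J_p(-Sz)}{c-z}\,d\mu\ge0\quad\text{for all }c\in C.
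\]
Now $J_p(-Sz)$ takes its values in $Y_0$, while $A(c-z)$ takes its values in $Y_0^\perp$. So the integral equals $\bra{Ty}{(I-A)c-y}$. Thus $z\in Z(C)$ exactly when $y=e$. Since $S$ is injective on $Y$, this is equivalent to $Sz=d$.

((ii)$\Rightarrow$(iii)) This is immediate.

((iii)$\Rightarrow$(i)) If $\theta_0=\pi$, there is nothing to prove. Otherwise, let $\theta:=\theta_0$. On $E_\theta$, the operator $i$ is the pointwise action of the skew operator $(R_0^{-1}-R_0)/(2\sin\theta)$. Hence every $e^{is}$ is an isometry, and $\tn\cdot=\|\cdot\|$. Choose disjointly supported unit vectors $x,w\in E_\theta$. With $u=rw$, the middle term of \eqref{main} is $(1+r^p)^{2/p}-1$, which is asymptotic to $\frac2pr^p$ as $r\to0$. So Theorem~\ref{Main} gives $p_\theta\le p\le q_\theta$, which is (i).
\end{proof}

As in \cite{Simons}, the vector $d$ is constructed whether or not $Z(C)$ is empty. When (i) fails, there is a counterexample in which $C$ is a segment, already in the four dimensional space $\ell_p^2(\RR^2)$.

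\begin{remark}\label{Sharp}
Convexity of power type $q$ implies cotype $q$, and smoothness of power type $p$ implies type $p$ \cite[Theorem 1.e.16]{LT}. So a space containing $\ell_r$ can have an equivalent norm with these properties only if $p\le r\le q$. Now let $\theta\in\Theta$, let $R_0$ be the rotation of $\RR^2$ through $\theta$, and let $X:=\ell_r(\RR^2)$ with $r=p_\theta$ or $r=q_\theta$. Then $E_\theta=X$ and, by Theorem~\ref{LpThm}, $R$ has the gap property. So, for every $m$ and every $\theta\in\Theta$, \emph{neither exponent in Theorem~\ref{Main} can be improved}, whatever equivalent norm is used.
\end{remark}

\section{Cycles of projections}\label{CYC}

Let $B$ be a Banach space, $m\ge3$, $X:=B^m$ and
\[
R(x_1,\dots,x_m):=(x_m,x_1,\dots,x_{m-1}).
\]
Indices are taken modulo $m$. We first allow $B^m$ to carry any equivalent norm for which $R$ is an isometry, and we call such a norm \emph{invariant}.

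\begin{theorem}\label{Shift}
{\rm(a)} Suppose that $R$ has the segment property for some invariant norm. Then $B$ has an equivalent norm with convexity of power type $q_{2\pi/m}$ and smoothness of power type $p_{2\pi/m}$.

\noindent{\rm(b)} Let $B=L_p(\mu)$ be infinite dimensional, with $1<p<\infty$ and $\mu$ $\sigma$-finite. If $|1-2/p|\le\sin(\pi/m)$, then $R$ has the gap property for the invariant norm $\big\|(\sum_lx_l^2)^{1/2}\big\|_p$. If $|1-2/p|>\sin(\pi/m)$, then $R$ fails the segment property for every invariant norm.
\end{theorem}
\begin{proof}
The map $x\mapsto(\cos(2\pi l/m)\,x)_{l=1}^m$ embeds $B$ isomorphically in $E_{2\pi/m}$, so (a) follows from Theorem~\ref{Main}. The first assertion of (b) is Theorem~\ref{LpThm} for the shift on $H=\RR^m$, for which $\theta_0=2\pi/m$. The second follows from (a) and Remark~\ref{Sharp}, since $B$ contains $\ell_p$.
\end{proof}

We now give $B^m$ the norm $(\sum_l\|x_l\|^2)^{1/2}$. If $C=C_1\times\dots\times C_m$, then $Z(C)$ is the set of \emph{cycles}: $z_l$ is a nearest point of $C_l$ to $z_{l-1}$ for every $l$. For product sets, \eqref{gap} is the form of the geometry conjecture given in \cite[Theorem 9]{Simons}. The planar part of the next proof uses Karlovitz's observation \cite{Kar} that metric projections in a normed plane are nonexpansive for the antinorm.

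\begin{theorem}\label{Geo}
Let $B$ be smooth and strictly convex, and $m\ge3$. Then every product $C$ of $m$ nonempty closed convex subsets of $B$ satisfies \eqref{gap} for some $d$ if, and only if, $B$ is a Hilbert space or $\dim B=2$.
\end{theorem}
\begin{proof}
Let $J$ be the duality map of $B$. A point $z\in C$ is a cycle exactly when $J(z_{l-1}-z_l)(c-z_l)\le0$ for all $l$ and all $c\in C_l$.

($\Rightarrow$) Let $a_1+a_2+a_3=0$, and suppose that $Ja_1,Ja_2,Ja_3$ are linearly independent. Choose $z_1,z_2,z_3$ with $z_3-z_1=a_1$, $z_1-z_2=a_2$ and $z_2-z_3=a_3$. Let $C_l:=z_l+\ker Ja_l$ for $l\le3$, and $C_l:=B$ for $l>3$. Then $(z_1,z_2,z_3,\dots,z_3)$ is a nonconstant cycle. The three hyperplanes have a common point, which gives a constant cycle. This contradicts \eqref{gap}, and so $Ja_1,Ja_2,Ja_3$ are always dependent.

Now let $a,b$ be independent. Since $J$ is injective and homogeneous, $Ja,Jb$ are independent. By what we have just proved, $J$ maps $P:=\operatorname{span}\{a,b\}$ into $\operatorname{span}\{Ja,Jb\}$. Thus $\|x+y\|\ge\|x\|$ for all $x\in P$ and $y\in\ker Ja\cap\ker Jb$, and so $P$ is the range of a projection of norm one. By Kakutani's theorem \cite{Kak}, a Banach space of dimension at least three in which every plane has this property is a Hilbert space.

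($\Leftarrow$) The Hilbert case is in \cite{Simons}, so let $\dim B=2$. If there is no cycle then $\bigcap_lC_l=\emptyset$, and we take $d=0$. Let $\omega$ be a nonzero alternating form on $B$, and let $\|u\|_\omega$ be the norm of the functional $\omega(u,\cdot)$. For $u\ne0$, let $n(u)$ be the unit vector with $\omega(u,n(u))=\|u\|_\omega$. Then $Jn(u)$ is a multiple of $\omega(u,\cdot)$, so it vanishes at $u$. Hence each strictly convex function $\alpha\mapsto\|\alpha u+\beta n(u)\|^2$ has derivative zero at $\alpha=0$. It follows that
\begin{equation}\label{side}
\sgn Ja(u)=\sgn\omega(a,n(u))\quad\text{for all }a\in B.
\end{equation}

Let $z,w$ be cycles, and put $u_l:=w_l-z_l$, $a_l:=z_{l-1}-z_l$ and $b_l:=w_{l-1}-w_l$. Then $Ja_l(u_l)\le0\le Jb_l(u_l)$. If $u_l\ne0$ then, from \eqref{side},
\[
\|u_{l-1}\|_\omega\ge\omega(u_{l-1},n(u_l))=\|u_l\|_\omega+\omega(b_l-a_l,n(u_l))\ge\|u_l\|_\omega.
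\]
So the numbers $\|u_l\|_\omega$ are all equal. If they are not zero, then $\omega(u_{l-1},\cdot)$ and $\omega(u_l,\cdot)$ have the same norm and attain it at the same point. By smoothness, $u_{l-1}=u_l$. In either case, $Sw=Sz$.

Conversely, let $z$ be a cycle, $w\in C\setminus\{z\}$ and $Sw=Sz$. Then $w_l=z_l+u$ for some $u\ne0$, and $Ja_l(u)\le0$ for all $l$. Since $\sum_la_l=0$, \eqref{side} forces $Ja_l(u)=0$ for all $l$. Thus $w$ is a cycle, and \eqref{gap} holds with $d=Sz$.
\end{proof}

\begin{remark}
By Theorem~\ref{Shift}(b), the converse of Theorem~\ref{Shift}(a) holds for $L_p$ spaces. We do not know whether it holds for all Banach spaces.
\end{remark}

\end{document}
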